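# Learning an Unknown Utility in Speculative Trading: Sharp Regret of the Exploratory Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Tse and Zheng [2026] let a speculator draw capped entry and exit intensities from entropy-regularized Gibbs densities. We ask whether this randomization helps to learn a payoff that is observed, with noise, only when a round trip is completed. The signal is a known Ornstein–Uhlenbeck process, the cap is fixed, and the payoff is estimated by exponential weights from finitely many bounded candidates. Suppose the payoff is a nondecreasing utility of the profit, nonpositive up to a positive reference level and constant for large profits. Then the worst-case regret over $N$ episodes, at the best constant temperature, has exact order $\sqrt N\ln N$, and no learner improves on $\sqrt N$. Under the same protocol and cap, the earlier regularizers of Dong and of Dai et al. incur regret of order at least $N/\ln N$. For general bounded payoffs, the regret of the Gibbs policy is $N^{2/3}$ up to logarithms. The faster rate for utilities comes from a transversality property produced by mean reversion.

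## 1 Introduction

The exploratory framework of Wang et al. [2020] brings reinforcement learning to continuous time by randomizing the control and rewarding its entropy. Dong [2024] adapts it to optimal stopping by regularizing a stopping intensity, and Dai et al. [2024] by randomizing a binary action. Zhao et al. [2026] treat a speculator who first enters and then exits a trade. They randomize the intensity itself over an interval $[0,M]$, obtain Gibbs densities as the optimal policy, and argue that this is closer to exploration in the usual sense.

It is not obvious that the extra randomization achieves anything. The law of the trades depends on a Gibbs density only through its mean. Moreover, the signal is exogenous, so no trading policy reveals more about it than another. What does require exploration is the payoff, for instance when a client reports satisfaction only after a completed trade. We therefore ask:

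> *Does randomizing the intensity make the speculator better at learning an unknown utility, and by how much?*

We answer this for the Ornstein–Uhlenbeck (OU) pairs-trading model of Zhao et al. [2026], with known dynamics and a fixed cap $M$. Before each episode, the agent estimates the payoff by exponential weights over finitely many bounded candidates, solves the exploratory HJB system for the estimate, and follows the resulting policy. Regret is measured against the best capped strategy for the true payoff. The rates below are worst-case rates at the best constant temperature.

- **Mechanism.** At temperature $\eta$, an action that appears worse than waiting by a gap $x$ receives a mean intensity of order $\eta/(\eta+x)$. This is the inverse gap weighting of bandit theory. A round trip may need two unattractive actions, however, and is then tried with probability of order $\eta^2$. For general payoffs the regret is consequently $N^{2/3}$ up to logarithms (Theorem 3.3).

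- **Pairs trading.** Our main result concerns nondecreasing utilities of the profit that are nonpositive up to a positive reference level and constant for large profits. For these, the same policy has regret of exact order $\sqrt N\ln N$, while every learner has regret of order at least $\sqrt N$ (Theorems 4.3 and 4.6). The key fact is that, at a given profit, the advantage of exiting increases at a definite rate with the entry price. Few trades can then be slightly unattractive at both ends.

- **Comparison.** For the same utilities, the regularizers of Dong [2024] and Dai et al. [2024], used at both stages with cap $M$, give regret of order at least $N/\ln N$ (Theorem 4.7).

We now discuss related work. The three papers on stopping cited above study value functions and policy iteration. Chee et al. [2026] use the same Gibbs densities for a single stopping decision and bound the regularization bias by $O(\eta\ln(M/\eta))$. Our estimate (11) and the upper bound in (10) are versions of theirs. Dianetti et al. [2026] stress that stopping problems need exploration because the reward is collected only on stopping. Szpruch et al. [2024] obtain square-root regret for entropy-regularized policies in linear-quadratic control. We know of no published regret estimate for the policy of Zhao et al. [2026].

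Inverse gap weighting is due to Abe and Long [1999]. We take from Foster and Rakhlin [2020] the idea of bounding one round's regret by its squared prediction error. In multi-step problems, Foster et al. [2021] and Levy et al. [2023] reach square-root regret with algorithms that weight whole policies or occupancy measures. The Gibbs policy weights each decision separately, and Theorem 3.3 shows that their rate fails for it in general. Our main work is to recover that rate from the structure of pairs trading. The dichotomy behind Theorem 4.7 follows the analysis of Boltzmann exploration by Cesa-Bianchi et al. [2017].

Section 2 sets up the learning problem. Section 3 treats general payoffs, Section 4 treats pairs trading, and Section 5 concludes. Supporting proofs are in the appendix.

## 2 Speculative trading with an unknown payoff

### 2.1 Intensity-relaxed problem

After a translation, the signal is
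$$dP_t=-\theta P_t\,dt+\sigma\,dW_t,\qquad P_0=p_0,$$
with $\theta,\sigma>0$. Fix a discount rate $\rho>0$ and a cap $M>0$. Positive constants $c,C$ may change from line to line. They depend only on $(\theta,\sigma,p_0,\rho,M)$ and, in Section 4, on the numbers $R,L$ introduced there. We write $x^\pm=\max(\pm x,0)$.

A *strategy* $u$ consists of an entry intensity $\alpha_t$ and, for each entry time $s$, an exit intensity $\beta_{s,t}$. Both take values in $[0,M]$, are jointly measurable, and are progressive in $t$ for the signal filtration. Given the signal, the entry and exit times $(\tau,\nu)$ have density
$$\alpha_s e^{-\int_0^s\alpha_r dr}\,\beta_{s,t}e^{-\int_s^t\beta_{s,r}dr},\qquad 0<s<t<\infty .$$

We describe a trade by its profit $z=P_\nu-P_\tau$ and entry price $b=P_\tau$. A *payoff* is a Borel function $G(z,b)$ with values in $[-1,1]$. Set
$$J_G(u)=\mathbb E\big[e^{-\rho\nu}G(P_\nu-P_\tau,P_\tau)\mathbf 1_{\{\nu<\infty\}}\big],\qquad V_{\rm inte}(G)=\sup_u J_G(u).\tag{1}$$

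We interpret discounting as expiry of the opportunity at an independent time $\zeta\sim\mathrm{Exp}(\rho)$. A trade is *completed* if $\nu<\zeta$. Let $a^u(b)$ be the density of $P_\tau$ on $\{\tau<\zeta\}$, and let $m^u(z,b)$ be the density of the trade on $\{\nu<\zeta\}$. Then $J_G(u)=\iint G\,m^u$.

Let $p_t$ be the transition density of $P$, and put
$$g_q(x,y)=\int_0^\infty e^{-qt}p_t(x,y)\,dt,\qquad \varphi(b)=g_\rho(p_0,b).$$
A survival factor over a period of length $t$ lies in $[e^{-Mt},1]$. Hence feedback intensities $\alpha(b)$ and $\beta(z,b)$ satisfy
$$\alpha(b)\,g_{\rho+M}(p_0,b)\le a^u(b)\le\alpha(b)\,\varphi(b),\tag{2}$$
$$a^u(b)\beta(z,b)\,g_{\rho+M}(b,b+z)\le m^u(z,b)\le a^u(b)\beta(z,b)\,g_\rho(b,b+z).\tag{3}$$
For an arbitrary strategy, the upper bounds hold with $\alpha=\beta=M$, and the density of $P_\nu$ on $\{\nu<\zeta\}$ is at most $M\varphi$.

**Lemma 2.1.** *For each $q>0$, the kernel $g_q$ is bounded, and bounded away from zero on compact sets. Moreover, $\varphi(b)\le Ce^{-cb^2}$, and $g_\rho\le CQ^{2M/\theta}g_{\rho+M}$ on $[-Q,Q]^2$ for all $Q\ge1$.*

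*Proof.* See Appendix A.1. ∎

In particular, $m^u(z,b)\le C\varphi(b)$ for every strategy.

### 2.2 System of HJB equations

Let $V_0(p)$ denote the value before entry and $V_1(z,b)$ the value of an open position. The advantages of entry and exit are
$$\Delta_1(b)=V_1(0,b)-V_0(b),\qquad \Delta_2(z,b)=G(z,b)-V_1(z,b).$$
For a Hamiltonian $H$, we write the HJB system in integrated form:
$$V_0(p)=\int g_\rho(p,y)H(\Delta_1(y))\,dy,\qquad V_1(z,b)=\int g_\rho(b+z,b+y)H(\Delta_2(y,b))\,dy.\tag{4}$$
Its policy uses the mean intensities $\alpha=H'(\Delta_1)$ and $\beta=H'(\Delta_2)$. At temperature $\eta>0$, the three formulations are as follows.

| Formulation | $H(x)$ | $H'(x)$ |
|---|---|---|
| Gibbs (Zhao et al.) | $\eta\ln\dfrac{e^{Mx/\eta}-1}{Mx/\eta}$ | $\dfrac{M}{1-e^{-Mx/\eta}}-\dfrac\eta x$ |
| Dai et al. | $\eta\ln(1+e^{Mx/\eta})$ | $\dfrac{M}{1+e^{-Mx/\eta}}$ |
| Dong, capped | $\max_{0\le\lambda\le M}\{\lambda x+\eta(\lambda-\lambda\ln\lambda)\}$ | $\min(M,e^{x/\eta})$ |

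The first row is extended by continuity at $0$. Dong's original intensity has no cap; we impose one so that all three policies have the same benchmark.

The running profit of an open position is
$$Z^{z,b}_t=ze^{-\theta t}-b(1-e^{-\theta t})+\sigma\int_0^te^{-\theta(t-r)}dW_r,\tag{5}$$
with variance $\Sigma_t=\sigma^2(1-e^{-2\theta t})/(2\theta)$. Put $F(x,v)=Mv+H(x-v)$. By the resolvent identity, the second equation in (4) is equivalent to
$$V_1(z,b)=\int_0^\infty e^{-(\rho+M)t}\,\mathbb E\,F\big(G(Z^{z,b}_t,b),V_1(Z^{z,b}_t,b)\big)\,dt.\tag{6}$$
The first equation has the same form, with $V_1(0,\cdot)$ replacing $G$ as the obstacle.

**Lemma 2.2.** *Let $H$ be nondecreasing and $M$-Lipschitz.*

1. *System (4) has a unique bounded Borel solution. The solution of each equation is nondecreasing in $H$ and in its obstacle. A constant obstacle $k$ gives the constant $v$ solving $\rho v=H(k-v)$, which lies between $0$ and $k$ if $H(0)=0$.*
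2. *For any strategy, let $(\lambda_t,\Delta_t)$ be the current entry intensity and advantage before $\tau$, and the current exit intensity and advantage afterwards. Then*
$$V_0(p_0)-J_G(u)=\mathbb E\int_0^{\nu\wedge\zeta}\big[H(\Delta_t)-\lambda_t\Delta_t\big]dt.\tag{7}$$
*The analogous identity holds from every initial state, before or after entry.*

*Proof.* See Appendix A.2. ∎

A superscript $\circ$ refers to the unregularized Hamiltonian $H^\circ(x)=Mx^+$. By (7), the $V_i^\circ\ge0$ are the value functions of (1), and the intensities $M\mathbf 1_{\{\Delta_i^\circ>0\}}$ form an optimal strategy $u^*$. This strategy exits only where $G>0$.

### 2.3 Learning problem

The agent plays $N$ episodes, each with a fresh signal and expiry time. The true payoff $G$ is unknown. A completed trade $(z,b)$ produces a report $Y\in[-1,1]$ whose conditional mean, given everything that preceded it, is $G(z,b)$. Other episodes produce no report.

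The agent has candidates $G_1,\dots,G_K$, with $K\ge2$ and repetitions allowed. Unless stated otherwise, $G$ is one of them. The estimate before episode $n$ is
$$\hat G_n=\sum_j w_{j,n}G_j,\qquad w_{j,n}\propto\exp\Big(-\tfrac18\sum\big(Y-G_j(z,b)\big)^2\Big),\tag{8}$$
where the inner sum runs over earlier completed trades and the weights sum to one. The agent follows the policy $u_n$ of system (4) for the payoff $\hat G_n$. The regret is
$$\mathrm{Reg}_N=\sum_{n=1}^N\mathbb E\big[V_{\rm inte}(G)-J_G(u_n)\big].$$
Every term in this sum is nonnegative.

For a class $\mathscr C$ of payoffs, define $\mathrm{Reg}_N^*(\mathscr C)=\inf_{\eta>0}\sup\mathrm{Reg}_N$. The supremum is over pairs of candidates in $\mathscr C$, the true payoff in the pair, and the report distributions. Thus our lower bounds need only two candidates, while our upper bounds allow any $K$.

**Lemma 2.3.** *Let $\mathcal E_n=\iint(G-\hat G_n)^2m^{u_n}$. Whether or not $G$ is a candidate,*
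$$\sum_{n\le N}\mathbb E\,\mathcal E_n\le8\ln K+N\min_j\|G_j-G\|_\infty^2 .$$

*Proof.* This is the standard exp-concavity argument [Cesa-Bianchi and Lugosi, 2006]. The map $y\mapsto e^{-(Y-y)^2/8}$ is concave on $[-1,1]$. So each report multiplies the total unnormalized weight by at most $e^{-(Y-\hat G_n)^2/8}$. Telescoping gives $\sum(Y-\hat G_n)^2\le\sum(Y-G_j)^2+8\ln K$ for every $j$. Subtract $\sum(Y-G)^2$ and take expectations. ∎

**Lemma 2.4.** *Let $0<k\le\min(\eta,1)$, and let all candidates equal the constant $-k$. Each of the three policies then loses at least $ck$ per episode.*

*Proof.* Each Hamiltonian has the form $\eta H_1(x/\eta)$, with $H_1'$ positive and nondecreasing. Thus the $V_i/\eta$ solve (4) at temperature one, with a constant payoff in $[-1,0]$. Lemma 2.2 gives $|\Delta_i|\le C\eta$, so both intensities are at least $c$. A trade is therefore completed with probability at least $c$, whereas $V_{\rm inte}(-k)=0$. ∎

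## 3 Regret of the Gibbs policy for general payoffs

### 3.1 Inverse gap weighting

Until Section 4.4, $H$ is the Gibbs Hamiltonian. For $\eta\le1$, put
$$\ell=1+\ln(1/\eta),\qquad \varepsilon=\frac\eta\rho\ln\Big(1+\frac{2M}\eta\Big),\qquad\text{so that}\quad c\eta\le\varepsilon\le C\eta\ell .$$

**Lemma 3.1.** *For $x\in\mathbb R$ and $y=M|x|/\eta$,*
$$\eta\ln\max(1,y)\le Mx^+-H(x)\le\eta\ln(1+y),\tag{9}$$
$$\frac{\eta}{2\eta/M+x^-}\le H'(x)\le\frac{\eta}{x^-}.\tag{10}$$

*Proof.* We have $Mx^+-H(x)=\eta\ln\frac{y}{1-e^{-y}}$, and $\max(1,y)\le\frac y{1-e^{-y}}\le1+y$. This gives (9). For $x\ge0$, convexity gives $H'(x)\ge H'(0)=M/2$. For $x<0$,
$$\frac{H'(x)}M=\frac1y-\frac1{e^y-1}.$$
This is at most $1/y$. It is at least $1/(2+y)$ because $e^y-1\ge y+y^2/2$. ∎

Fix an estimate $\hat G$. Let $V_i$, $V_i^\circ$, $\Delta_i$ and the Gibbs policy $\hat u$ be computed from $\hat G$, and write $\hat a,\hat m$ for the densities of $\hat u$. Let $u^*$ be the optimal strategy for the true payoff $G$, with density $m^*$. Set
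$$D=G-\hat G,\qquad \mathcal E=\iint D^2\,\hat m .$$

**Lemma 3.2.** *We have $V_0(p_0)\le J_{\hat G}(\hat u)$ and*
$$V_i^\circ-\varepsilon\le V_i\le V_i^\circ,\qquad i=0,1,\tag{11}$$
$$V_{\rm inte}(G)-J_G(\hat u)\le\varepsilon+\sqrt{\mathcal E}+\iint\big(D-\Delta_1^--\Delta_2^-\big)^+m^* .\tag{12}$$

*Proof.* Apply (7) to the payoff $\hat G$. For $\hat u$, convexity gives $H(\Delta)-H'(\Delta)\Delta\le H(0)=0$, which proves the first claim.

Lemma 2.2 gives $|\Delta_i|\le2$. By (9), every $\lambda\in[0,M]$ therefore satisfies
$$H(\Delta)-\lambda\Delta\ge\lambda\Delta^--\rho\varepsilon .$$
Since $\mathbb E\zeta=1/\rho$, applying this to an optimal strategy for $\hat G$ gives the lower bound in (11). The upper bound follows from $H\le H^\circ$. Applying the same inequality to $u^*$ gives
$$J_{\hat G}(\hat u)-J_{\hat G}(u^*)\ge V_0(p_0)-J_{\hat G}(u^*)\ge\iint(\Delta_1^-+\Delta_2^-)\,m^*-\varepsilon .$$
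Finally,
$$J_G(u^*)-J_G(\hat u)=J_{\hat G}(u^*)-J_{\hat G}(\hat u)+\iint Dm^*-\iint D\hat m,$$
and the last integral has absolute value at most $\sqrt{\mathcal E}$. ∎

### 3.2 Regret estimate

**Theorem 3.3.** *Let $N\ge\max(2,\ln K)$ and $\eta=(\ln K/N)^{1/3}$. For arbitrary candidates, the Gibbs policy satisfies*
$$\mathrm{Reg}_N\le CN^{2/3}(\ln K)^{1/3}(\ln N)^{1+2M/\theta}.$$
*Conversely, if $\mathscr C$ is the class of all payoffs, then $\mathrm{Reg}_N^*(\mathscr C)\ge cN^{2/3}$ for large $N$.*

*Proof. Upper bound.* Take $Q=C\sqrt\ell\ge\max(1,|p_0|)$. If $C$ is large, Lemma 2.1 shows that trades with $|b|>Q$ or $|b+z|>Q$ have $m^*$-mass at most $\eta$. Together with the trades where $D\le\eta$, they contribute at most $3\eta$ to the integral in (12).

At any other trade where the integrand is positive, both gaps are below $D$. By (10), both intensities are then at least $c\eta/D$. Hence (2), (3) and Lemma 2.1 give $m^*\le CQ^{4M/\theta}(D/\eta)^2\hat m$ there. Since $D\le2$ and $\sqrt{\mathcal E}\le\eta+\mathcal E/\eta$,
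$$V_{\rm inte}(G)-J_G(\hat u)\le C\eta\ell+C\ell^{2M/\theta}\mathcal E/\eta^2 .$$
Sum over episodes and apply Lemma 2.3.

*Lower bound.* By Lemma 2.4, we may assume $\eta\le N^{-1/3}$. Let $G_1$ depend only on $b$: it equals $1/2$ for $b\le-1$, equals $-1$ for $b\ge0$, and is linear in between. Let $\psi$ be the trapezoidal function equal to $1$ on $[1,2]$ and to $0$ outside $[0,3]$. The true payoff is $G_2=G_1+\frac32\psi(b)$.

Until a trade with $b\in[0,3]$ is completed, the estimate is $(G_1+G_2)/2$. For this estimate and $b\in[0,3]$, we have $\hat G\le-1/4$ and $V_1^\circ=0$. Also $V_0^\circ(b)\ge c$, because one can wait to enter below $-1$. By (11), both advantages are at most $-c$ there when $N$ is large. By (10), both intensities are at most $C\eta$, so such a trade has probability at most $C\eta^2$ per episode. With probability at least $1/2$, the estimate therefore stays unchanged for $cN^{2/3}$ episodes.

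It remains to show that each of these episodes loses a constant. For the *true* payoff, $V_1^\circ$ attains its maximum $k=M/(2M+2\rho)$ on $b\in[1,2]$, while $V_0^\circ\le Mk/(M+\rho)$. So $\Delta_1^\circ\ge c$ on $[1,2]$, where the agent's entry intensity is at most $M/2$. Identity (7), applied with $H^\circ$ and $G_2$, bounds the loss below by
$$\frac M2\int_1^2g_{\rho+M}(p_0,b)\,\Delta_1^\circ(b)\,db\ge c .\qquad∎$$

## 4 Pairs trading with an unknown utility

### 4.1 Model setup

We now take $G(z,b)=U(z)$, as in the pairs-trading example of Zhao et al. [2026]. Fix $0<R<L$.

**Assumption 1.** The true utility and the candidates belong to the class $\mathscr U$ of nondecreasing functions $U:\mathbb R\to[-1,1]$ that satisfy $U(R)\le0$ and are constant on $[L,\infty)$.

Here $R$ is a lower bound for the fixed cost plus the reference point. No continuity or concavity is required. The class is convex, so the estimates (8) also belong to it.

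Consider the strategy $\alpha=M$, $\beta=M\mathbf 1_{\{z\ge L\}}$. By (2) and (3), it completes a trade with probability at least some $c_0>0$ from every starting point in $[-2,2]\cup\{p_0\}$. Hence every $U\in\mathscr U$ satisfies
$$V_0^\circ(p)\ge c_0\,U(L)^+,\qquad p\in[-2,2]\cup\{p_0\}.\tag{13}$$

### 4.2 Upper bound

Fix an estimate $\hat U\in\mathscr U$ and $\eta\le1$. Keep the notation of Lemma 3.2, and put $S=\hat U(L)^+$. Then $-\varepsilon\le V_i\le S$. Part 2 of the next lemma is the transversality property.

**Lemma 4.1.** *There is a constant $B\ge1$, with $M\int_{|b|>B}\varphi\le c_0/4$, such that the following hold uniformly in $\hat U$ and $\eta$.*

1. *$V_1$ and $V_1^\circ$ are nondecreasing in $z$ and nonincreasing in $b$.*
2. *$V_1^\circ(z,b)-V_1^\circ(z,b')\ge cS(b'-b)$ for $z\in[0,L]$ and $-B\le b\le b'\le B$.*
3. *$\Delta_1^-(b)\ge cSb^{-\rho/\theta}-\varepsilon$ for $b\ge B$.*
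4. *$\int_{-B}^B\hat a(b)\,db\ge c/\ell$.*

*Proof.* See Appendix A.3. ∎

This allows us to remove one factor $1/\eta$ from the estimate of Section 3.2.

**Proposition 4.2.** *For all $U,\hat U\in\mathscr U$ and $\eta\le1$,*
$$V_{\rm inte}(U)-J_U(\hat u)\le C\ell\,\big(\eta+\mathcal E/\eta\big).$$

*Proof.* Let $h(z)=\int\hat m(z,b)\,db$, so that $\mathcal E=\int D^2h$. Lemma 4.1(4), (3) and (10) give
$$h(z)\ge\frac{c\,\eta}{\ell\,\big(\eta+\sup_{|b|\le B}\Delta_2^-(z,b)\big)},\qquad 0\le z\le L+1.\tag{14}$$

It suffices to bound the integral in (12). The density $m^*$ vanishes for $z\le R$, and profits with $D(z)\le\varepsilon$ contribute at most $\varepsilon$. We may therefore restrict attention to $z>R$ with $D(z)>\varepsilon\ge c\eta$.

*Profits $z\ge L$.* Here $D=D(L)$ is constant. Since $-\varepsilon\le V_1\le S$,
$$\hat U(L)^--\varepsilon\le\Delta_2^-(z,b)\le\hat U(L)^-\qquad\text{for all } z\ge L\text{ and all }b.$$
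If the integrand in (12) is positive anywhere in this region, then $\hat U(L)^-\le2D$. By (14), $h\ge c\eta/(\ell D)$ on $[L,L+1]$, so $\mathcal E\ge c\eta D/\ell$. The region contributes at most $D\le C\ell\mathcal E/\eta$.

*Profits $R<z<L$.* Fix $z$, write $D=D(z)$, and set
$$A=\{b:\Delta_1^-(b)+\Delta_2^-(z,b)<D\}.$$
We claim that
$$\int_A\varphi(b)\,db\le C\,\frac{\ell D\,h(z)}\eta .\tag{15}$$
Since $m^*\le C\varphi$, multiplying (15) by $D$ and integrating in $z$ will finish the proof.

Assume $A$ is nonempty. If $A$ meets $(-\infty,-B]$, then Lemma 4.1(1) gives $\Delta_2^-(z,\cdot)<D$ on $[-B,B]$. By (14), $\ell Dh(z)/\eta\ge c$, and (15) follows from $\int\varphi=1/\rho$.

Suppose then that $A\subset(-B,\infty)$. The oscillation of $V_1$ is at most $S+\varepsilon$, so $\Delta_2^-(z,\cdot)\le2D+S$ everywhere. By (14),
$$\frac{\ell D\,h(z)}\eta\ge\frac{cD}{D+S}.$$
This proves (15) when $S\le D$. When $S>D$, it accounts for any part of $A$ with $\varphi$-mass at most $CD/S$. We split $A$ into three parts.

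- On $A\cap(B,\infty)$, Lemma 4.1(3) gives $1\le Cb^{\rho/\theta}D/S$. Because $\varphi$ has Gaussian tails, this part has mass at most $CD/S$.

- On $A\cap[-B,B]\cap\{\Delta_2<0\}$, we have $\hat U(z)<V_1(z,b)<\hat U(z)+D$. By (11), $V_1^\circ(z,b)$ lies in a fixed interval of length $2D$. By Lemma 4.1(2), this part has diameter at most $CD/S$, and hence mass at most $CD/S$.

- On $A'=A\cap[-B,B]\cap\{\Delta_2\ge0\}$, inequality (10) gives $\beta\ge M/2$ and $\alpha\ge c\eta/D$. By (2) and (3), $\hat m(z,b)\ge c\eta/D$ there. Hence $\int_{A'}\varphi\le C|A'|\le CDh(z)/\eta$.

Together these prove (15). ∎

**Theorem 4.3.** *Let Assumption 1 hold, let $N\ge\max(2,\ln K)$, and take $\eta=\sqrt{\ln K/N}$. The Gibbs policy satisfies*
$$\mathrm{Reg}_N\le C\sqrt{N\ln K}\,\ln N .$$
*The same bound holds if episode $n$ uses the temperature $\eta_n=\min\{1,\sqrt{\ln K/n}\}$, which does not depend on $N$.*

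*Proof.* In both cases, the temperatures $\eta_n$ are nonincreasing and $\ell\le C\ln N$. Proposition 4.2 and Lemma 2.3 give
$$\mathrm{Reg}_N\le C\ln N\Big(\sum_{n\le N}\eta_n+\frac{8\ln K}{\eta_N}\Big)\le C\sqrt{N\ln K}\,\ln N.\qquad∎$$

**Remark 4.4.** Divide the S-shaped power utility of Zhao et al. [2026] by a fixed positive constant and clip it to $[-1,1]$. Let its exponent, loss aversion and reference profit range over a compact subset of $(0,1]\times(0,\infty)^2$. This family lies in $\mathscr U$ for suitable $R,L$. It is Hölder continuous in its parameters in the supremum norm, so it has an $N^{-1/2}$-net with $N^{O(1)}$ elements. Take the net as candidates and $\eta=\sqrt{\ln N/N}$. Proposition 4.2 and Lemma 2.3 then give regret $O(\sqrt N\ln^{3/2}N)$ uniformly over the whole family.

### 4.3 Lower bound

Let $\chi$ equal $1$ on $(-\infty,R]$ and $0$ on $[L,\infty)$, and be linear in between. We use the Lipschitz utilities
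$$U_x=x-\tfrac12\chi\in\mathscr U,\qquad |x|\le\tfrac12 .$$
They satisfy $U_x\le x$, and $V_{\rm inte}(U_x)\ge c_0x^+$ by (13).

Holding a losing position requires an exit intensity near zero, which costs entropy at a rate of order $\eta\ell$. The next lemma shows that this makes the agent reluctant to enter. Both logarithms in Proposition 4.2 reflect this cost.

**Lemma 4.5.** *There are constants $c_1,\eta_*\in(0,\frac12]$ such that the following holds for $\eta\le\eta_*$. The Gibbs policy of $U_x$ enters before expiry with probability at most $c_0/2$ if $x\le c_1\eta\ell$, and with probability at most $C/\ell$ if $x\le0$.*

*Proof.* See Appendix A.4. ∎

**Theorem 4.6.** *For large $N$, the Gibbs policy satisfies*
$$c\sqrt N\ln N\le\mathrm{Reg}_N^*(\mathscr U)\le C\sqrt N\ln N .$$
*Moreover, there are two candidates in $\mathscr U$ such that every rule for choosing strategies from past observations has regret at least $c\sqrt N$ for one of them.*

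*Proof.* The upper bound is Theorem 4.3. For the lower bound, Lemma 2.4 lets us assume $\eta\le\eta_*$. Put $q=\ln N/\sqrt N$, and let $\kappa\in(0,1)$ be a small constant chosen below.

*Case $\eta\ell\ge\kappa q$.* Let both candidates equal $U_x$, with $x=c_1\eta\ell$. By Lemma 4.5, each episode loses at least $c_0x/2$. The regret is at least $c\kappa Nq$.

*Case $\eta\ell<\kappa q$.* For small $\kappa$ and large $N$, we have $\varepsilon\le q/2$ and $\ell\ge\frac13\ln N$. Take the candidates $U_q$ and $U_{-5q}$, with $U_q$ true. Let $X_n$ be the logarithm of the ratio of their weights after $n$ episodes, and let
$$T=N\wedge\inf\{n:X_n>\ln2\}.$$

In episodes $1,\dots,T$, the weight of $U_q$ is at most $2/3$. The estimate is then $U_x$ for some $x\le-q$. Hence $\Delta_2\le-q+\varepsilon\le-q/2$, and the exit intensity is at most $2\eta/q$. By Lemma 4.5, the conditional probability of completing a trade is at most
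$$\frac C\ell\cdot\frac{2\eta}{\rho q}\le\frac{C\kappa}{\ell^2}\le\frac{C\kappa}{Nq^2}.$$
So the expected number of reports up to episode $T$ is at most $C\kappa/q^2$.

Write a report as $Y=U_q(z)+\xi$, where $\xi$ has conditional mean zero and conditional variance at most one. It changes $X$ by
$$\tfrac18\big[(\xi+6q)^2-\xi^2\big]=\tfrac32q\xi+\tfrac92q^2 .$$
Orthogonality of martingale increments gives $\mathbb E|X_T|\le C\sqrt\kappa$. Choose $\kappa$ so that $\mathbb P(X_T>\ln2)\le1/2$, which implies $\mathbb P(T=N)\ge1/2$. By Lemma 4.5, each episode up to $T$ loses at least $c_0q/2$. The regret is therefore at least $c_0Nq/4$.

Since $Nq=\sqrt N\ln N$, both cases give the required bound.

*Arbitrary learners.* Take the candidates $U_r,U_{-r}$, with $0<r\le1/4$ and reports in $\{-1,1\}$. Let $\Gamma\le N$ count the completed trades. The two regrets are at least $r(c_0N-\mathbb E_r\Gamma)$ and $r\,\mathbb E_{-r}\Gamma$.

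Each report contributes at most $Cr^2$ to the relative entropy between the two experiments. Pinsker's inequality gives $|\mathbb E_r\Gamma-\mathbb E_{-r}\Gamma|\le CrN^{3/2}$. If $r$ is a sufficiently small multiple of $N^{-1/2}$, the two regrets sum to at least $c_0rN/2$. ∎

### 4.4 Comparison with the earlier formulations

**Theorem 4.7.** *For the Hamiltonian of Dai et al., and for the capped Hamiltonian of Dong,*
$$\mathrm{Reg}_N^*(\mathscr U)\ge cN/\ln N\qquad\text{for large }N.$$
*If the temperature instead follows a deterministic nonincreasing sequence independent of $N$, the worst-case regret over pairs in $\mathscr U$ satisfies this bound for infinitely many $N$.*

*Proof.* Take the candidates $U_{1/4}$ and $U_{-1/2}$, with $U_{1/4}$ true. Until the first report, the estimate is $U_{-1/8}$. Both Hamiltonians are nonnegative, so $V_1\ge0$ and $\Delta_2\le-1/8$. An episode therefore produces a report with probability at most $Ce^{-\gamma/\eta}$, where $\gamma=\min(M,1)/8$.

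If $\eta\le\gamma/(2\ln N)$, the probability of any report in $N$ episodes is at most $C/N$. The regret is then at least $c_0N/4-C$. For larger $\eta$, Lemma 2.4 gives regret at least $cN/\ln N$, since negative constants in $[-1,0)$ belong to $\mathscr U$.

Now consider a nonincreasing sequence $(\eta_n)$. Suppose $\eta_n\le\gamma/(2\ln n)$ for all large $n$. The report probabilities above are then summable, and each is at most $M/(M+\rho)<1$. With positive probability no report ever arrives, so the regret is linear. Otherwise $\eta_N>\gamma/(2\ln N)$ for infinitely many $N$. For each such $N$, Lemma 2.4 applies to all $N$ episodes with $k=\min(\eta_N,1)$. ∎

**Remark 4.8.** Apart from the last assertion of Theorem 4.6, the lower bounds concern the estimator (8) and the stated temperature rules. They do not cover algorithms that add optimism or forced trades.

## 5 Conclusion

Randomizing the intensity affects trading only through the mean intensity, but it changes the decay of that mean in the gap from exponential to reciprocal. For the utilities of Assumption 1, this reduces the regret from nearly linear to exactly $\sqrt N\ln N$ at the best constant temperature. For general payoffs, the two successive decisions raise the exponent to $2/3$.

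Our results assume known signal dynamics and an exact solution of the HJB system. The benchmark is the capped problem, and the constants depend on $M$. The regret against the uncapped problem, with $M$ growing with $N$, is not determined here.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

The Gaussian formula gives $p_t\le C(1+t^{-1/2})$, so $g_q$ is bounded. Restricting the integral to $t\in[1,2]$ gives the lower bound on compact sets. For $|b|\ge2|p_0|$, we have $|b-p_0e^{-\theta t}|\ge|b|/2$. Together with $\Sigma_t\le\Sigma_\infty$, this gives the bound on $\varphi$.

Let $T=1+2\theta^{-1}\ln Q$. For $t\ge T$ and $|x|,|y|\le Q$,
$$\Big|\frac{(y-xe^{-\theta t})^2}{\Sigma_t}-\frac{y^2}{\Sigma_\infty}\Big|\le CQ^2e^{-\theta t}\le C .$$
So $p_t(x,y)$ is comparable to the stationary density at $y$, uniformly in $Q$. The integral of $e^{-\rho t}p_t$ over $[T,\infty)$ is therefore at most $C$ times its integral over $[T,T+1]$. Hence
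$$g_\rho(x,y)\le C\int_0^{T+1}e^{-\rho t}p_t(x,y)\,dt\le Ce^{M(T+1)}g_{\rho+M}(x,y).\qquad∎$$

### A.2 Proof of Lemma 2.2

The function $F$ is nondecreasing in both arguments and $M$-Lipschitz in the second. Thus (6) is a fixed-point equation for an order-preserving contraction with constant $M/(M+\rho)$. The same holds for $V_0$. Iteration and uniqueness give part 1.

By (4), $e^{-\rho t}V_0(P_t)+\int_0^te^{-\rho r}H(\Delta_1(P_r))\,dr$ is a bounded martingale. Integration by parts against $e^{-\int_0^t\alpha_r dr}$ gives
$$V_0(p_0)=\mathbb E\int_0^\infty e^{-\rho t-\int_0^t\alpha_r dr}\big[H(\Delta_1(P_t))+\alpha_tV_0(P_t)\big]dt .$$
Substituting $V_0=V_1(0,\cdot)-\Delta_1$, we obtain
$$V_0(p_0)=\mathbb E\big[V_1(0,P_\tau);\tau<\zeta\big]+\mathbb E\int_0^{\tau\wedge\zeta}\big[H(\Delta_t)-\lambda_t\Delta_t\big]dt .$$
Repeat the calculation for $V_1$ after entry and add the two identities. The argument applies to any initial state. ∎

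### A.3 Proof of Lemma 4.1

*Part 1.* By (5), $Z_t^{z,b}$ is nondecreasing in $z$ and nonincreasing in $b$. Since $\hat U$ and $F$ are nondecreasing, iterating (6) from zero preserves both monotonicity properties.

*Part 3 and the choice of $B$.* Starting from $b\ge1$, wait for a time $\theta^{-1}\ln b$. The signal then has mean one and variance at most $\Sigma_\infty$, so it lies in $[-2,2]$ with probability at least $c$. By (13),
$$V_0^\circ(b)\ge cSb^{-\rho/\theta}.$$

Put $k=1-e^{-\theta t}$. Since $\Sigma_t\le\sigma^2k/\theta$ and $(R+bk)^2\ge4Rbk$, the Gaussian tail bound gives $\mathbb P(Z_t^{0,b}>R)\le e^{-2\theta Rb/\sigma^2}$. Also $(\hat U-V_1^\circ)^+\le S\mathbf 1_{\{z>R\}}$. By (4),
$$V_1^\circ(0,b)\le\frac{MS}\rho\,e^{-2\theta Rb/\sigma^2}.$$
Now (11) gives $-\Delta_1(b)\ge V_0^\circ(b)-V_1^\circ(0,b)-\varepsilon$. This proves part 3 for a large constant $B$. Enlarge $B$ so that $M\int_{|b|>B}\varphi\le c_0/4$.

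*Part 2.* By part 1, we may assume $S>0$. Let $f=\max(\hat U,V_1^\circ(\cdot,b'))$, which is nondecreasing. We have $f(L)\ge S$. Since $\hat U(0)\le0$, comparison with the constant obstacle $S$ gives $f(0)\le MS/(M+\rho)$. Thus $f(L)-f(0)\ge cS$.

For $H^\circ$, we have $F(x,v)=M\max(x,v)$. By (5),
$$Z_t^{z,b}=Z_t^{z,b'}+d_t,\qquad d_t=(b'-b)(1-e^{-\theta t})\in[0,2B].$$
Equation (6) and part 1 therefore give
$$V_1^\circ(z,b)-V_1^\circ(z,b')\ge M\int_0^\infty e^{-(\rho+M)t}\,\mathbb E\big[f(Z_t^{z,b'}+d_t)-f(Z_t^{z,b'})\big]dt .$$
The difference inside the expectation is nonnegative. For $t\in[1,2]$, we have $d_t\ge c(b'-b)$, and $Z_t^{z,b'}$ has density at least $c$ on $[-2B,L]$. Finally,
$$\int_{-2B}^L\big[f(y+d_t)-f(y)\big]dy=\int_L^{L+d_t}f-\int_{-2B}^{-2B+d_t}f\ \ge\ d_t\big(f(L)-f(0)\big).$$
Combining these estimates proves part 2.

*Part 4.* If $c_0S\ge2\varepsilon$, then Lemma 3.2 and (13) give
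$$S\int\hat a\ge J_{\hat U}(\hat u)\ge V_0(p_0)\ge c_0S/2 .$$
By (2) and the choice of $B$, it follows that $\int_{-B}^B\hat a\ge c_0/4$. Otherwise $\Delta_1^-\le S+\varepsilon\le C\eta\ell$. Then (10) gives $\alpha\ge c/\ell$ everywhere, and (2) completes the proof. ∎

### A.4 Proof of Lemma 4.5

Take $\eta$ sufficiently small throughout. Since $V_1\le x^+$,
$$F(U_x,V_1)\le F(U_x,x^+)\le Mx^++H(-\tfrac12)\mathbf 1_{\{z\le R\}}.$$
By (9), $H(-\frac12)\le-\eta\ell/2$. For $t\le R/(\theta(1+|b|))$, the mean of $Z_t^{0,b}$ is at most $R$, so $\mathbb P(Z_t^{0,b}\le R)\ge1/2$. Thus (6) gives a constant $c_2>0$ such that
$$V_1(0,b)\le x^+-\frac{c_2\eta\ell}{1+|b|}.$$

On the other hand, $V_1\ge-\varepsilon$. Comparison with the constant obstacle $-\varepsilon$, followed by (9), gives
$$V_0\ge H(-\varepsilon)/\rho\ge-C\eta\ln\ell .$$
Consequently,
$$\Delta_1^-(b)\ge\frac{c_2\eta\ell}{1+|b|}-x^+-C\eta\ln\ell .$$

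Set $c_1=\min\{\frac12,\frac{c_2}{2(1+B)}\}$. If $x\le c_1\eta\ell$, then (10) gives $\alpha\le C/\ell$ on $[-B,B]$. By (2), the entry probability is at most $C/\ell+c_0/4\le c_0/2$.

If $x\le0$, then (10) gives $\alpha(b)\le C(1+|b|)/\ell$ for $|b|\le\sqrt\ell$. By (2) and Lemma 2.1, the entry probability is at most $C/\ell+Ce^{-c\ell}\le C/\ell$. ∎
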